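# A Short Proof of the Monoscale Ridgelet Approximation Theorem

Claude

*Autonomous unpublished manuscript*

In [1], Candès introduced monoscale ridgelets and showed that thresholding approximates an image which is $C^r$ away from a $C^3$ edge with squared error $O(\max(m^{-r},m^{-3/2}))$, where $m$ is the number of terms. His proof replaces the edge locally by a circle and studies the singularities of the resulting Radon transform.

This paper gives a shorter proof. The ridgelets nearly tangent to the edge are counted, and all the others are handled by one integration-by-parts formula, summed in $\ell_1$. As in [1], the edge is a regular curve without loops, and the ridgelet profile has three vanishing moments and compact support or sufficient decay. The edge needs only bounded curvature, and no third derivative.

**Key Words and Phrases.** Edges. Ridgelets. Frames. Nonlinear approximation. Thresholding. Integration by parts.

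## 1 Introduction

### 1.1 Images with an edge

An *edge* is a curve $\Gamma=\gamma(I)\subset[1/10,9/10]^2$, where $I$ is a compact interval or a circle. As in [1, Section 4], the parameter is arc length, and bounds on derivatives refer to this parameter. We assume that $I$ has length at most $L$, that $\gamma'$ is Lipschitz with $|\gamma''|\le L$, and that the curve has no loops:

$$|\gamma(t)-\gamma(t')|\le\delta\ \Longrightarrow\ |t-t'|\le\eta(\delta),\qquad \eta(\delta)\to0\ \text{ as }\delta\to0. \tag{1.1}$$

An *image* is a function $f\in C^r([0,1]^2\setminus\Gamma)$, $r>0$. Write $r=d+\epsilon$, with $d$ an integer and $0<\epsilon\le1$. The norm $\|f\|_{C^r}$ is the least constant bounding the derivatives of order at most $d$ off $\Gamma$, and the $\epsilon$-Hölder constants of those of order $d$ along segments that miss $\Gamma$. This model contains that of [1], where $\gamma'''$ is also bounded.

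### 1.2 Ridgelets

Ridgelets were introduced in [2]. For $j\ge0$ and $k\in\mathbb Z$, they are the functions

$$\psi_{j,\ell,k}(x)=2^{j/2}\psi(2^ju_{j,\ell}\cdot x-k),$$

where $u_{j,\ell}$ is the unit vector with angle $2\pi\theta_0\ell2^{-j}\in[0,2\pi)$ and $\theta_0>0$ is fixed. The profile $\psi$ is real, continuous, supported in $[-b,b]$, and satisfies $\int t^q\psi(t)\,dt=0$ for $q=0,1,2$. These conditions are all assumed in [1, Section 2]. Section 5.1 replaces compact support by decay.

We are given a ridgelet frame $(\psi_\alpha)$ of $L_2[0,1]^2$, with bounds $A$ and $B$. It consists of the $\psi_{j,\ell,k}$ and a finite number $N_0$ of coarse-scale functions.

### 1.3 Earlier work

Ridgelets represent functions with straight singularities at the optimal rate [3]; see also [4, 5] for related systems. Curvelets [6] and shearlets [7] attain the rate $m^{-2}$, up to logarithms, for $C^2$ images with $C^2$ edges. These are different frames, and we know of no proof of the monoscale theorem other than the original one.

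We keep the outline of [1]: separate the squares near the edge from the others, and prove a local estimate for an edge of small curvature. The treatment of the smooth part, by a Bessel inequality for primitives of $\psi$, is also taken from [1]. Counting the frame elements nearly tangent to an edge is standard [6, 7]. Passing to a boundary integral and integrating by parts along it is classical for Fourier transforms [8], as is averaging over directions to weaken the hypotheses on the boundary [9]. Our proof of the Bessel inequality follows the pattern of Córdoba's $L_2$ argument [10].

### 1.4 Localized ridgelets

Let $\mathcal Q_s$ be the set of dyadic squares of side $\delta=2^{-s}$, and let $2Q$ be the concentric double of $Q$. As in [1], take smooth windows $w_Q$ supported in $2Q$, with $\sum_Qw_Q^2=1$ and $|\partial^iw_Q|\le C\delta^{-|i|}$ for $|i|\le3$. Let $S_Q$ map $[0,1]^2$ onto $2Q$ by a dilation and a translation. Then

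$$\psi_{Q,\alpha}=(2\delta)^{-1}\psi_\alpha\circ S_Q^{-1}$$

is a frame of $L_2(2Q)$ with the same bounds $A$ and $B$.

### 1.5 Contributions

We prove the main theorem of [1], restated as Theorem 3.1, for the model of Section 1.1. Two observations shorten the proof.

1. We estimate the $\ell_1$ norm of the coefficients transversal to the edge. Each is bounded by an integral along the edge, and the sum over directions can be taken inside that integral. We never need to know where, or how often, a line meets the edge. This removes the Radon transform, the analysis of its square-root singularity, and the osculating circles.

2. One choice of the tangency threshold makes both the number of retained terms and the $\ell_1$ remainder geometric series in the scale.

No result of [1] is used. The only outside tools are Schur's test and elementary properties of frames and scaling functions.

## 2 Representation of a nearly straight edge

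For a sequence $a$ with decreasing rearrangement $|a|_{(i)}$, and a real number $n>0$, put

$$\sigma_n(a)=\Big(\sum_{i>n}|a|_{(i)}^2\Big)^{1/2}.$$

This is the least $\ell_2$ norm that can remain after deleting at most $n$ entries. Hence the first of the inequalities

$$\sigma_{n+n'}(a+a')\le\sigma_n(a)+\sigma_{n'}(a'),\qquad \sigma_n(a)\le n^{-1/2}\|a\|_{\ell_1}. \tag{2.1}$$

The second is Stechkin's inequality, and follows from $|a|_{(i)}\le\|a\|_{\ell_1}/i$.

Let $U=\{|x|<2\}$. Write $a(g)$ for the sequence $\langle g,\psi_{j,\ell,k}\rangle$, and $a_j(g)$ for its part at scale $j$.

**Theorem 2.1** *Let $n>0$. Let $E=\{x_2<h(x_1)\}$ in some rotated coordinate system, where $h'$ is Lipschitz, $|h'|\le1$ and $|h''|\le1/n$. Let $v$ and $w$ have compact support in $U$, with $\|v\|_{C^2}\le1$ and $\|w\|_{C^3}\le1$. Then*

$$\sigma_n\big(a(v+w1_E)\big)\le C/n,$$

*where $C$ depends only on $\theta_0$, $b$ and $\|\psi\|_\infty$.*

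In this section, $X\lesssim Y$ means $X\le CY$ with such a constant.

### 2.1 Ridgelets at one scale

Fix $j$, and write $\lambda=2^j$ and $u_\ell=u_{j,\ell}$. There are $O(\lambda)$ directions, and $O(\lambda^2)$ ridgelets meet $U$. For $|\xi|\ge1$ and $D\ge1$,

$$\#\{\ell:\ |\lambda u_\ell\cdot\xi|\le D\}\lesssim D,\qquad \sum_{\ell:\ |\lambda u_\ell\cdot\xi|>D}(\lambda u_\ell\cdot\xi)^{-2}\lesssim\frac1D. \tag{2.2}$$

Indeed, the first condition confines $u_\ell$ to two arcs of length $O(D/\lambda)$. The second bound follows by applying the first to $2D,4D,\dots$. These facts are invariant under rotation, so we work in the coordinates that define $E$.

Let $\Psi_0=\psi$ and $\Psi_{q+1}(t)=\int_{-\infty}^t\Psi_q$. By the moment conditions, $\Psi_0,\dots,\Psi_3$ are supported in $[-b,b]$. For a pair $(\ell,k)$, put $u=u_\ell$ and

$$e_q(x)=\Psi_q(\lambda u\cdot x-k).$$

Then $\psi_{j,\ell,k}=\lambda^{1/2}e_0$, $\ \nabla e_{q+1}=\lambda e_qu$, and $\sum_k|e_q(x)|\lesssim1$.

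**Lemma 2.2** *We have $\|a_j(v)\|_{\ell_2}^2\lesssim\lambda^{-4}$ and $\|a_j(w1_E)\|_{\ell_2}^2\lesssim\lambda^{-1}$.*

**Proof of Lemma.** Fix $q\le2$ and a smooth, compactly supported $\chi\ge0$ equal to $1$ on $U$. Consider the Gram matrix of the functions $\lambda^{1/2}e_q$ in $L_2(\chi\,dx)$, and let tildes refer to a second pair $(\tilde\ell,\tilde k)$. A ridge function is constant along its ridge, so

$$\partial_{u^\perp}\partial_{\tilde u^\perp}(e_{q+1}\tilde e_{q+1})=\pm(\lambda\tilde u\cdot u^\perp)^2\,e_q\tilde e_q .$$

We may estimate $\lambda\int\chi e_q\tilde e_q$ directly, or after moving these two derivatives onto $\chi$. Each ridge meets the support of $\chi$ in area $O(1/\lambda)$, and therefore

$$\sum_{\tilde k}\Big|\lambda\int\chi\,e_q\tilde e_q\Big|\lesssim\min\big(1,(\lambda\tilde u\cdot u^\perp)^{-2}\big).$$

By (2.2), the sum over $\tilde\ell$ is bounded. Schur's test gives the Bessel inequality $\sum_{\ell,k}|\langle F,\lambda^{1/2}e_q\rangle|^2\lesssim\|F\|_2^2$ for $F$ supported in $U$.

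Now let $F\in H^q$ have compact support in $U$. We have $\langle F,e_0\rangle=(-\lambda)^{-q}\langle\partial_u^qF,e_q\rangle$, and $\partial_u^qF$ is a combination of partial derivatives with bounded coefficients. Thus

$$\|a_j(F)\|_{\ell_2}\lesssim\lambda^{-q}\|\nabla^qF\|_2,\qquad q=0,1,2. \tag{2.3}$$

The case $q=2$ proves the first claim. For the second, take $F=w\min(1,\lambda(h(x_1)-x_2)_+)$. It differs from $w1_E$ only on a strip of area $O(1/\lambda)$, so $\|w1_E-F\|_2^2\lesssim\lambda^{-1}$ and $\|\nabla F\|_2^2\lesssim\lambda$. Apply (2.3) with $q=0$ to $w1_E-F$, and with $q=1$ to $F$. ∎

### 2.2 Tangent and transversal ridgelets

The next lemma is the heart of the proof.

**Lemma 2.3** *Suppose that $n\ge1$, $D\ge1$ and $D^2\ge\lambda/n$. After $O(D^2)$ entries of $a_j(w1_E)$ are deleted, the rest have $\ell_1$ norm*

$$\lesssim\lambda^{-1/2}(1+\lambda/n)/D .$$

**Proof of Lemma.** If $D>\lambda$, delete all the nonzero entries. Assume then that $D\le\lambda$. For $|t|\le2$, let

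$$y(t)=(t,h(t)),\qquad p_\ell(t)=\lambda u_\ell\cdot y(t),$$

so that $|p_\ell'|\le2\lambda$ and $|p_\ell''|\le\lambda/n$. Call $(\ell,k)$ *tangent* if some $t$ satisfies both $|p_\ell(t)-k|\le b$ and $|p_\ell'(t)|\le D$. We delete the tangent pairs.

*Tangent pairs.* Cut $[-2,2]$ into $O(D)$ intervals of length at most $1/D$. Suppose $(\ell,k)$ is tangent at a point of one such interval $J$. Throughout $J$,

$$|p_\ell'|\le D+\lambda/(nD)\le2D.$$

By (2.2), applied with $\xi=y'$ at an endpoint of $J$, this allows $O(D)$ values of $\ell$. For each of them $p_\ell$ varies by at most $2$ on $J$, which allows $O(1)$ values of $k$. There are therefore $O(D^2)$ tangent pairs.

*Transversal pairs.* Fix a pair that is not tangent, with coefficient $a_{\ell,k}$. Write $p=p_\ell$ and $w_u=\partial_uw$. The product rule gives

$$\lambda we_0=\partial_u\big(we_1-\lambda^{-1}w_ue_2+\lambda^{-2}w_{uu}e_3\big)-\lambda^{-2}w_{uuu}e_3 .$$

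Integrate over $E$ and use the divergence theorem. With $\nu(t)=u\cdot(-h'(t),1)$,

$$\lambda^{1/2}a_{\ell,k}=\int\nu\,(we_1-\lambda^{-1}w_ue_2)\,dt+\lambda^{-2}\int\nu w_{uu}e_3\,dt-\lambda^{-2}\int_Ew_{uuu}e_3\,dx. \tag{2.4}$$

In the $dt$ integrals, functions are evaluated at $y(t)$, and primes will denote derivatives in $t$.

Along the curve, every $e_q$ vanishes outside $S_{\ell,k}=\{t:|p(t)-k|\le b\}$. On this compact set $|p'|>D$. Hence $z=1/p'$ is Lipschitz near $S_{\ell,k}$, and there $e_q=z\,e_{q+1}'$. Put $G=zw'+\lambda^{-1}w_u$. Two integrations by parts give

$$\begin{aligned}\int\nu\,(we_1-\lambda^{-1}w_ue_2)\,dt&=-\int(\nu z)'we_2\,dt-\int\nu Ge_2\,dt\\&=-\int(\nu z)'we_2\,dt+\int(\nu zG)'e_3\,dt.\end{aligned} \tag{2.5}$$

There are no boundary terms, since $e_2$ and $e_3$ vanish off $S_{\ell,k}$, and $w$ vanishes near $y(\pm2)$.

The functions $\nu,w,w',w'',w_u,(w_u)'$ and $w_{uu}$ are bounded. On $S_{\ell,k}$ we also have

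$$\frac1{2\lambda}\le|z|\le1,\qquad |z'|=|p''|z^2\le\frac\lambda n z^2,\qquad|\nu'|\le\frac1n\le\frac{2\lambda}n|z| .$$

Consequently

$$|(\nu z)'|\lesssim\frac\lambda nz^2,\qquad|G|\lesssim|z|,\qquad|G'|\lesssim|z|+\frac\lambda nz^2,\qquad\lambda^{-2}\lesssim z^2 .$$

Inserting these bounds in (2.4) and (2.5) yields

$$\lambda^{1/2}|a_{\ell,k}|\lesssim\Big(1+\frac\lambda n\Big)\int_{S_{\ell,k}}\frac{dt}{p_\ell'(t)^2}+\lambda^{-2}\int_U|e_3|\,dx .$$

Now sum over the transversal pairs. For given $\ell$ and $t$, only $O(1)$ of the sets $S_{\ell,k}$ contain $t$. Moving the sum over $\ell$ inside the integral, we get

$$\lambda^{1/2}\sum|a_{\ell,k}|\lesssim\Big(1+\frac\lambda n\Big)\int_{-2}^2\ \sum_{\ell:\,|p_\ell'(t)|>D}\frac1{p_\ell'(t)^2}\ dt+\frac1\lambda .$$

By (2.2) with $\xi=y'(t)$, the inner sum is $O(1/D)$ for every $t$. Since $1/\lambda\le1/D$, the lemma follows. ∎

### 2.3 Summing over the scales

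**Proof of Theorem 2.1.** Suppose first that $n\ge1$. For $v$, delete the $O(n)$ nonzero coefficients with $\lambda\le n^{1/2}$. By Lemma 2.2, the others have $\ell_2$ norm $O(1/n)$.

For $w1_E$, Lemma 2.2 shows that the scales $\lambda>n^2$ have total $\ell_2$ norm $O(1/n)$. For $1\le\lambda\le n^2$, set

$$\tau_j=\lambda^{-1/2}+\lambda^{1/2}/n,\qquad D_j^2=n\tau_j .$$

Over this range, $\sum\tau_j$ and $\sum\tau_j^{1/2}$ are bounded by geometric series, uniformly in $n$. Also $D_j^2\ge\lambda^{1/2}\ge\max(1,\lambda/n)$, so Lemma 2.3 applies. It deletes $O(\sum n\tau_j)=O(n)$ entries in all, and leaves an $\ell_1$ norm

$$\lesssim\sum\tau_j/D_j=n^{-1/2}\sum\tau_j^{1/2}\lesssim n^{-1/2}.$$

By (2.1), deleting $n$ more entries leaves an $\ell_2$ norm $O(1/n)$.

We have shown that $\sigma_{C_0n}(a(v+w1_E))\lesssim1/n$ for $n\ge1$, with a constant $C_0\ge1$. If $n\ge C_0$, apply this with $n/C_0$ in place of $n$, which only weakens the hypothesis on $h''$. If $n<C_0$, it suffices that the whole sequence has bounded $\ell_2$ norm, and this follows from Lemma 2.2. ∎

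## 3 Main Result

The transform of [1, Section 3] also has a coarse layer. This consists of the $4^s$ orthonormal scaling functions $\varphi_k$ of a $C^2$ multiresolution analysis of the unit square, such as that of [11]. We use their standard properties: the supports have diameter $O(\delta)$ and bounded overlap, $|\partial^i\varphi_k|\le C\delta^{-1-|i|}$ for $|i|\le2$, and the span contains the affine functions. The orthogonal projector $P_s$ onto the span therefore satisfies, for some constant $K$,

$$|\partial^iP_sF(x)|\le C\delta^{-|i|}\sup_{|x'-x|\le K\delta}|F(x')|,\qquad|i|\le2. \tag{3.1}$$

The *monoscale ridgelet coefficients* of $f$ at base scale $s$ are

$$\langle f,\varphi_k\rangle\qquad\text{and}\qquad a_{Q,\alpha}=\langle w_Q(I-P_s)f,\psi_{Q,\alpha}\rangle,\quad Q\in\mathcal Q_s,$$

where $(I-P_s)f$ is extended by zero outside the unit square. Let $a$ denote the whole sequence. Since $\sum w_Q^2=1$ and $P_s$ is orthogonal,

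$$\min(1,A)\|f\|_2^2\le\|a\|_{\ell_2}^2\le\max(1,B)\|f\|_2^2 .$$

So these are the coefficients of $f$ in a frame. Let $f_m^{MR}$ be the reconstruction from the $m$ largest of them, using the canonical dual frame. That frame has upper bound $1/\min(1,A)$, whence

$$\|f-f_m^{MR}\|_2^2\le\sigma_m(a)^2/\min(1,A). \tag{3.2}$$

**Theorem 3.1** *Let $r>0$ and $m\ge2$, and let $s$ be the largest integer with $4^s\le m/2$. For the ridgelet frame of Section 1.2, and every edge $\Gamma$ and image $f$ as in Section 1.1,*

$$\|f-f_m^{MR}\|_2^2\le C\max(m^{-r},m^{-3/2})\,\|f\|_{C^r}^2 .$$

*The constant depends only on $r$, $L$, $\eta$ and the construction of the frame.*

## 4 Proof of the Main Result

Implied constants may now depend on the data listed in the theorem. Normalize $\|f\|_{C^r}=1$, and put

$$\beta=\min(r,3/2),\qquad r_1=\min(r,1).$$

We have $2\delta^{-2}\le m<8\delta^{-2}$. By (3.2), it suffices to prove $\sigma_m(a)^2\lesssim\delta^{2\beta}$. Since $\|a\|_{\ell_2}\lesssim1$, we may assume that $\delta$ is smaller than any fixed constant.

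Call $Q$ *near* if $2Q$ is within distance $K\delta$ of $\Gamma$, and *far* otherwise. The edge is covered by $O(1/\delta)$ discs of radius $\delta$, so there are $O(1/\delta)$ near squares.

### 4.1 The far squares

Let $x\in2Q\cap[0,1]^2$, with $Q$ far. The disc of radius $K\delta$ about $x$ misses $\Gamma$. By Taylor's formula, there is an affine function $\pi$ with $|f-\pi|\lesssim\delta^\beta$ on the part of this disc in the unit square. Since $(I-P_s)f=(I-P_s)(f-\pi)$, (3.1) gives $|(I-P_s)f(x)|\lesssim\delta^\beta$. Hence

$$\sum_{Q\text{ far}}\sum_\alpha|a_{Q,\alpha}|^2\le B\sum_{Q\text{ far}}\|w_Q(I-P_s)f\|_2^2\lesssim\delta^{2\beta}. \tag{4.1}$$

### 4.2 The near squares

**Lemma 4.1** *Let $Q$ be near and $\delta$ small. There are constants $c_\pm\in[-1,1]$ and a set $E_Q=\{x_2<H(x_1)\}$, in suitable orthonormal coordinates, such that $|H'|\le1$, $|H''|\le8L$ and*

$$f=c_++(c_--c_+)1_{E_Q}+O(\delta^{r_1})\quad\text{a.e. on }2Q.$$

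**Proof of Lemma.** The square $2Q$ lies within distance $\rho=(K+3)\delta$ of a point $\gamma(t_0)$. Take this point as origin and $\gamma'(t_0)$ as first axis.

For small $\delta$, the disc of radius $3\rho$ lies in the unit square. By (1.1), it meets $\Gamma$ only in the arc $|t-t_0|\le1/(2L)$. On this arc $|\gamma'(t)-\gamma'(t_0)|\le1/2$. The arc is therefore the graph of a function $H$ with $H(0)=0$, $|H'|\le1$ and $|H''|\le8L$. Extend $H$ along its tangent lines to all of $\mathbb R$. This also covers the case where the edge ends near $Q$.

Put $c_\pm=f(0,\pm2\rho)$. A point $x\in2Q$ below the graph is joined to $(0,-2\rho)$ by a vertical segment followed by a horizontal one. These segments stay below the graph and inside the disc of radius $3\rho$, so they miss $\Gamma$. Thus $|f(x)-c_-|\lesssim\delta^{r_1}$. The same argument applies above the graph. ∎

By the lemma,

$$w_Q(I-P_s)f=w_Q(c_+-P_sf)+(c_--c_+)w_Q1_{E_Q}+\varepsilon_Q,\qquad\|\varepsilon_Q\|_2^2\lesssim\delta^{2+2r_1}.$$

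Compose the first two terms with $S_Q$. They take the form $v+w1_E$, with $v$ and $w$ supported in $[0,1]^2\subset U$. By (3.1) and the bounds on the windows, $\|v\|_{C^2}\lesssim1$ and $\|w\|_{C^3}\lesssim1$. The set $E$ lies below a graph with $|h'|\le1$ and $|h''|\le16L\delta$.

Since $\langle F,\psi_{Q,\alpha}\rangle=2\delta\,\langle F\circ S_Q,\psi_\alpha\rangle$, Theorem 2.1 applies to these two terms. We delete the $N_0$ coarse-scale entries as well, and use the upper frame bound for $\varepsilon_Q$. For $N_0\le n\le1/(16L\delta)$, this gives

$$\sigma_{2n}\big((a_{Q,\alpha})_\alpha\big)^2\lesssim\delta^2\big(n^{-2}+\delta^{2r_1}\big). \tag{4.2}$$

### 4.3 Assembling the estimates

Take $n=c/\delta$. Choose the constant $c\le1/(16L)$ so small that $2n$ times the number of near squares is at most $\delta^{-2}$. For small $\delta$ we have $n\ge N_0$.

Select the $\delta^{-2}$ coefficients $\langle f,\varphi_k\rangle$ and the $\lfloor 2n\rfloor$ largest coefficients of each near square. This makes at most $2\delta^{-2}\le m$ coefficients. By (4.1) and (4.2),

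$$\sigma_m(a)^2\lesssim\delta^{2\beta}+\delta^{-1}\cdot\delta^2\big(\delta^2+\delta^{2r_1}\big)\lesssim\delta^{2\beta},$$

because $1+2r_1=\min(1+2r,3)\ge2\beta$. Theorem 3.1 is proved. ∎

## 5 Discussion

### 5.1 Profiles without compact support

It is remarked in [1] that compact support may be replaced by sufficient decay. This follows from the compactly supported case.

Suppose that $\psi$ is continuous, has three vanishing moments, and satisfies $|\psi(t)|\lesssim(1+|t|)^{-7}$. Then $|\Psi_q(t)|\lesssim(1+|t|)^{-4}$ for $q\le3$. Choose $\zeta\in C_c^\infty$ with $\sum_{i\in\mathbb Z}\zeta(t-i)=1$, and write

$$\psi(t)=\sum_i\psi^i(t-i),\qquad\psi^i=\big(\zeta\,\Psi_3(\cdot+i)\big)''' .$$

The profiles $\psi^i$ have a common compact support and three vanishing moments, and $\|\psi^i\|_\infty\lesssim(1+|i|)^{-4}$. The translation by $i$ only relabels $k$.

Theorem 2.1 does not use the frame property, so it applies to each $\psi^i$. Use it with $n_i=n/(3(1+|i|)^2)$, noting that $\sum n_i\le n$. The first inequality of (2.1) extends to countable sums and gives

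$$\sigma_n\big(a(v+w1_E)\big)\lesssim\sum_i(1+|i|)^{-4}/n_i\lesssim1/n .$$

The coarse-scale part of the ridgelet frame may now consist of finitely many families $\phi(u\cdot x-k)$, $k\in\mathbb Z$, where $\phi$ has the same decay as $\psi$. The coefficients of $v+w1_E$ in these families are $O((1+|k|)^{-7})$. Deleting the $n$ largest leaves an $\ell_2$ norm $O(1/n)$, so (4.2) still holds. Nothing else in Section 4 uses the support of $\psi$, and Theorem 3.1 holds for these frames too.

### 5.2 Regularity of the edge

The third derivative is used in [1] to compare the edge with an osculating circle. Our proof makes no such comparison: the curvature enters Lemma 2.3 only through the bounds on $p_\ell''$ and $\nu'$. This confirms the expectation, stated in [1, Section 5.2], that a bounded second derivative suffices, for edges with a continuous tangent. Corners and crossings, also raised there, are not treated here.
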